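# The Limits of Density Control in the Superposition of Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Itô density estimator lets a sampler monitor the densities of several pre-trained diffusion models, and the AND operation of SuperDiff uses it with the aim of holding them equal. We determine which relations between densities can be enforced for all bounded training data. A closed constraint on the density ratios can be maintained throughout generation *if and only if every connected component of its complement is convex*. Thus two models can always be tied, while three in general cannot. The largest model's share of the total density can always be capped at one half, but at nothing smaller.

We also show that AND does not achieve even the two-model tie. Its weights delete a component of the noise, which creates a bias that survives arbitrarily small steps. Reflecting that component instead removes the bias. The resulting superposition enforces every maintainable constraint on the true densities to within $\tilde O(N^{-1/2})$ nats in $N$ steps. It uses one score evaluation per model per step, and it needs no score derivatives and no smoothness of the data.

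## 1 Introduction

Pre-trained diffusion models are increasingly used as components, and combining them requires a way to say how much each should account for the result. Their densities give a natural language for this. Skreta et al. (2025) showed that all the densities can be tracked along one stochastic trajectory using only the scores. They then proposed *density control*: choosing the weights of the models so that the densities stay equal, or follow prescribed ratios. The equal-density operation, AND, has since been used to search for molecular transition states (Lim et al., 2026).

Equality is one requirement among many. One might ask that a sample be more likely under two prompts than under a reference model, or that no single data provider's model explain most of it. The sampler knows little about the data behind the models, so it matters which requirements are safe to impose in advance. ***Which relations between the densities of diffusion models can a sampler enforce, whatever the models were trained on?***

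**Present work.** We answer this question with a geometric criterion (Theorem 1). We then show that the existing AND rule fails even in the simplest case the criterion allows (Proposition 1). Our replacement works for every constraint that can be maintained at all (Theorem 2). In the worst case, no sampler achieves the same accuracy with substantially less change to the law of the trajectory (Proposition 2). When only the final sample is constrained, a weaker criterion is exact, and three passes suffice (Theorem 3).

## 2 Preliminaries

### 2.1 Diffusion models in signal-to-noise time

Let $\mu^1,\dots,\mu^M$, with $M\ge2$, be data distributions supported in $B_R=\{u\in\mathbb R^d:|u|\le R\}$. For a noised sample $x=\alpha u+\sigma\xi$, we use the coordinates $t=\alpha^2/\sigma^2$ and $y=\alpha x/\sigma^2$ (see Montanari, 2023). Generation runs from $(t,y)=(0,0)$ to a final level $t=T$. The noised densities are

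$$q^i(x)=\mathcal N(x\,|\,0,\sigma^2I)\,Z^i_t(y),\qquad Z^i_t(y)=\int e^{\langle u,y\rangle-t|u|^2/2}\,\mu^i(du),$$

so density ratios are ratios of the $Z^i$.

The normalized integrand is the posterior law of $u$. We write $\Sigma^i$ for its covariance. Its mean is the denoiser
$$m^i=\nabla_y\log Z^i=(x+\sigma^2\nabla\log q^i)/\alpha\in B_R,$$
which costs one score evaluation. The reverse SDE of model $i$ is $dy=m^i\,dt+dW$.

### 2.2 Superposition and the Itô estimator

We take $N$ Euler steps of size $h=T/N$, and a subscript $k$ denotes evaluation at $(kh,y_k)$. A superposition step is

$$\Delta y_k=h\sum_i\kappa^i_km^i_k+\sqrt h\,\xi_k,\qquad\sum_i\kappa_k^i=1,\qquad\xi_k\sim\mathcal N(0,I).\tag{1}$$

As in AND, the weights may be negative and may depend on $\xi_k$.

Fix $w\in P:=(0,\infty)^M$ and define the *density vector* $z(t,y)=(w_iZ^i_t(y))_{i\le M}$. Starting from pure noise corresponds to $w=\mathbf 1$. Other values of $w$ represent a bias, or a restart from an intermediate state with the posteriors as data. The Itô estimator of $z_k$ is

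$$\hat z_0=w,\qquad\log\hat z^i_{k+1}=\log\hat z^i_k+\langle m^i_k,\Delta y_k\rangle-\tfrac h2|m^i_k|^2.\tag{2}$$

Throughout, $C$ denotes universal constants and $\gamma\in(0,1)$ is a failure probability. We set

$$S=R^2T,\qquad L=\log(2MN/\gamma),\qquad\varepsilon=S\sqrt{L/N},\qquad\beta=L/\varepsilon,\qquad\eta=R\sqrt h.$$

We assume $S\ge1$, enlarging $R$ if necessary, and take $N$ large enough that $\varepsilon\le1/16$. Then $\eta\sqrt L\le\varepsilon$, $1\le L\le N$ and $\beta\ge1$. Denoisers are exact unless stated otherwise.

### 2.3 Constraints on densities

A *constraint* is a nonempty, relatively closed set $K\subseteq P$ that is invariant under positive scaling. Its *forbidden regions* are the connected components of $P\setminus K$. They are open cones, and any path in $P$ that leaves one of them meets $K$.

We measure violations in nats, using Hilbert's projective metric:

$$d_H(z,z')=\max_{i,j}\Big|\log\frac{z_i}{z_j}-\log\frac{z'_i}{z'_j}\Big|,\qquad\rho(z)=\min_{z'\in K}d_H(z,z').$$

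In logarithmic coordinates modulo scaling, $d_H$ comes from a norm, so the minimum exists.

The following two properties are required to hold for all $d$, all $T$ and all compactly supported data.

- $K$ is **attainable from $w$** if some $y$ satisfies $z(T,y)\in K$.
- $K$ is **maintainable** if, for every $w\in K$ and $\epsilon'>0$, some continuous path with $y_0=0$ satisfies $\rho(z(t,y_t))\le\epsilon'$ for all $t\le T$.

Neither definition restricts how the point or path is found. Our negative results therefore apply to every sampler.

## 3 Density control

**Method overview.** Density control faces two obstacles.

- **(C1)** The set of points satisfying the constraint may vanish as the noise is removed.
- **(C2)** The control may invalidate the estimator on which it relies.

Section 3.1 determines when (C1) can occur. Section 3.2 shows that AND suffers from (C2), and Section 3.3 gives a control that does not.

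### 3.1 Which constraints can be enforced

> **Theorem 1** [Convexity criterion]. Let $K$ be a constraint.
>
> (a) $K$ is attainable from $w$ if and only if $w\notin\operatorname{conv}U$ for every forbidden region $U$. If this fails, there are finitely supported data on the line and a constant $c>0$ such that $\inf_y\rho(z(T,y))\ge c$ for all large $T$.
>
> (b) The following are equivalent: $K$ is maintainable; $K$ is attainable from each $w\in K$; every forbidden region is convex.

See App. A for the proof. Convexity refers to the densities, not their logarithms. The set $K$ itself need not be convex or smooth, and it may have empty interior.

The obstruction in (a) persists under products with a common distribution, so it occurs in every dimension. It also persists under small multiplicative perturbations of the data.

### 3.2 What the AND operation does

AND chooses the weights in (1) so that all the increments in (2) agree (Skreta et al., 2025, Prop. 6). For two models this says $\langle m^1-m^2,\Delta y-\frac h2(m^1+m^2)\rangle=0$. Solving gives

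$$\Delta y_k=\tfrac h2(m_k^1+m_k^2)+\sqrt h\,(I-n_kn_k^\top)\xi_k,\qquad n_k=\frac{m^1_k-m^2_k}{|m^1_k-m^2_k|},\tag{3}$$

where we set $n_k=0$ if the denoisers coincide.

So AND is score averaging with one direction of noise deleted. The theorem behind the Itô estimator allows any drift but requires the original diffusion coefficient, and (3) violates that hypothesis.

> **Proposition 1** [Bias of AND]. Under (3) with $w=\mathbf 1$, the estimates $\hat z^1_k$ and $\hat z_k^2$ always agree. With probability at least $1-\gamma$, the true densities satisfy
> $$\Big|\log\frac{z^1_N}{z^2_N}-\frac h2\sum_{k<N}n_k^\top(\Sigma^2_k-\Sigma^1_k)\,n_k\Big|\le C\varepsilon.$$

See App. B for the proof. The sum is a Riemann sum and need not shrink with $h$. Section 4.2 shows that the true gap can be arbitrarily large.

### 3.3 Superposition by reflection

We first reduce a general constraint to a comparison between two mixtures of the models.

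> **Lemma 1** [Two mixtures]. Let $U$ be a convex forbidden region and let $z\in U$. There are nonzero $a,b\in[0,\infty)^M$ such that
> $$\rho(z')\le\log\frac{\langle a,z'\rangle}{\langle b,z'\rangle}\quad\text{for all }z'\in U,\qquad\text{with equality at }z'=z.$$

See App. A for the proof. The pair $(a,b)$, which we choose measurably, comes from a hyperplane supporting $U$ at a nearest point of $K$. Finding it takes no score evaluations. For the two-model tie, $a$ selects the model that is ahead and $b$ selects the other.

To lower this ratio, we occasionally reflect noise that would raise it.

> **Algorithm 1** [Superposition by reflection].
>
> *Input:* a constraint $K$ with convex forbidden regions, a vector $w\in K$, and a base rule that maps the past trajectory to convex weights (for example, averaging or OR).
>
> Set $y_0=0$ and $\hat z_0=w$. For $k=0,\dots,N-1$:
>
> 1. Evaluate $m^1_k,\dots,m_k^M$.
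> 2. If $\hat z_k\in K$, let $v_k$ be the base combination of the denoisers and set $\theta_k=0$. Otherwise take $(a,b)$ from Lemma 1 at $\hat z_k$ and set
> $$m^a=\frac{\sum_ia_i\hat z^i_km^i_k}{\langle a,\hat z_k\rangle},\quad m^b=\frac{\sum_ib_i\hat z^i_km^i_k}{\langle b,\hat z_k\rangle},\quad v_k=\frac{m^a+m^b}2,\quad\theta_k=\beta\sqrt h\,(m^a-m^b).$$
> 3. Draw $\xi_k\sim\mathcal N(0,I)$. With probability $\max\{0,\tanh\langle\theta_k,\xi_k\rangle\}$, let $\zeta_k$ be its mirror image in the hyperplane $\theta_k^\perp$. Otherwise let $\zeta_k=\xi_k$.
> 4. Set $y_{k+1}=y_k+hv_k+\sqrt h\,\zeta_k$ and update $\hat z$ by (2).

A reflection adds a multiple of $m^a-m^b$, so every step has the form (1). If $\varphi$ is the standard Gaussian density, the conditional density of $\zeta_k$ is

$$\varphi(\zeta)\,\big(1-\tanh\langle\theta_k,\zeta\rangle\big).\tag{4}$$

Every even function of the noise, including $\zeta\zeta^\top$, therefore has the same law as for Gaussian noise. This is what protects the estimator.

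> **Theorem 2** [Universal density control]. Run Algorithm 1 with any learned denoisers taking values in $B_R$. With probability at least $1-\gamma$, the following hold.
>
> (a) $\max_{k\le N}\rho(\hat z_k)\le C\varepsilon$.
>
> (b) If the learned denoisers are always within $\varepsilon^2/(LRT)$ of the exact ones at the visited points, then $\max_{i,k}|\log(z^i_k/\hat z^i_k)|\le C\varepsilon$. Hence the true densities satisfy
> $$\max_{k\le N}\rho(z_k)\le C\,R^2T\sqrt{\frac{\log(2MN/\gamma)}{N}}.$$

See App. C for the proof. The bound does not depend on $K$, and it depends on the dimension only through $R$. No linear system is solved, so the denoisers may coincide or be affinely dependent.

> **Proposition 2** [Cost of control]. Let $\mathbb Q$ be the trajectory law of Algorithm 1 and $\mathbb P$ that of the uncontrolled base rule. Then $D_{\rm KL}(\mathbb Q\|\mathbb P)\le10SL^2/\varepsilon^2$.
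>
> Conversely, take the data $\delta_R$ and $\delta_{-R}$ on the line, $w=\mathbf 1$, the constraint $z_1=z_2$, and averaging as the base rule. For $\epsilon'\ge\eta$, any trajectory law $\mathbb Q'$ with $\mathbb Q'(\max_k\rho(z_k)\le\epsilon')\ge\frac12$ satisfies $D_{\rm KL}(\mathbb Q'\|\mathbb P)\ge S/(12\epsilon'^2)-1$.

See App. C for the proof. The worst-case cost is thus optimal up to a factor $O(L^2)$.

### 3.4 Beyond maintainable constraints

The weaker criterion of Theorem 1(a) also has an efficient algorithm. It runs two trajectories and then searches the segment between their endpoints.

> **Theorem 3** [Constraining the final sample]. Suppose $w\notin\operatorname{conv}U$ for every forbidden region $U$. With $3N$ evaluations of each score, one can find a point $y$ such that $\rho(z(T,y))\le C\varepsilon$ with probability at least $1-3\gamma$.

A tie among three or more models requires an assumption on the data. The one below holds, for instance, when the datasets lie in small balls around the vertices of a simplex.

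> **Proposition 3** [Ties among separated models]. Suppose there is $\lambda>0$ with $|\sum_ic_im^i_t(y)|\ge\lambda R|c|$ for all $t\le T$, all $y$, and all $c$ with $\sum_ic_i=0$. Let $w=\mathbf 1$, and let $x_k$ be $\log\hat z_k$ centered to have sum zero. Replace step 2 of Algorithm 1 by the base drift together with
> $$\theta_k=\frac{\sum_ix^i_km^i_k}{R\sqrt M\,|x_k|}\qquad(\theta_k=0\text{ if }x_k=0).$$
> There is $C'=C'(M,\lambda,S)$ such that, for $N\ge C'$, we have $\max_kd_H(z_k,\mathbf 1)\le C'L/\sqrt N$ with probability at least $1-\gamma$.

Both proofs are in App. D.

## 4 Examples

### 4.1 Constraints on both sides of the criterion

Let $M\ge3$. In the last row, $\sum_ic_i=0$.

| Maintainable | Not even attainable from $\mathbf 1$ |
|---|---|
| $z_1=z_2$ | $z_1=z_2=z_3$ |
| The $j$-th and $(j+1)$-th largest densities agree | Some three densities agree |
| $\max_iz_i\le c\sum_iz_i$, with $c\ge\frac12$ | The same, with $\frac1M\le c<\frac12$ |
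| $z_1=(z_2+z_3)/2$ | $z_1=\sqrt{z_2z_3}$ |
| $\sum_ic_i\log z_i\ge0$, with exactly one $c_i>0$ | The same, with at least two $c_i>0$ |

**Left column.** In rows 1, 3 and 4, the forbidden regions are disjoint sets cut from $P$ by open half-spaces. In row 2, they are the disjoint convex cones $\{\min_{i\in I}z_i>\max_{i\notin I}z_i\}$ with $|I|=j$. In row 5, the forbidden region lies below the graph of a weighted geometric mean, which is a concave function.

**Right column.** In row 2, the constraint is a finite union of subspaces of codimension two in logarithmic coordinates, so its complement is connected. In row 3, the complement is connected because the convex sets $\{z_i>c\sum_jz_j\}$ intersect pairwise. Both complements are permutation invariant, so averaging over permutations puts $\mathbf 1$ in their convex hulls.

In row 5, the complement is a half-space in logarithmic coordinates, hence connected. If $c_1,c_2>0$, it contains both points $\mathbf 1\pm s(e_1/c_1-e_2/c_2)$ for small $s>0$, by strict concavity of the logarithm. Finally, the constraints in rows 1 and 4 are subsets of constraints in rows 2 and 5.

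### 4.2 AND misses a tie that exists

Let $\mu^1=(1-p)\delta_0+p\delta_1$ and $\mu^2=\delta_1$, with $0<p<1$ and $w=\mathbf 1$. Writing $s=y-t/2$, we have $Z^1/Z^2=p+(1-p)e^{-s}$. The path $s\equiv0$ is therefore an exact tie.

Since $m^1<m^2=1$ everywhere, (3) gives $s_{k+1}=s_k+hm^1_k/2$. Also $m^1\ge p$ whenever $s\ge0$. Hence $s_N\ge pT/2$, and for **every** $N$,

$$z^1_N/z^2_N\le p+e^{-pT/2}.$$

This can be arbitrarily small, while the estimated ratio is exactly $1$. Under Algorithm 1, the true ratio tends to $1$ in probability.

### 4.3 AND reports a tie that does not exist

In $\mathbb R^2$, let
$$\mu^1=\delta_{-1}\otimes\mathrm{Ber}(\tfrac13),\qquad\mu^2=\delta_1\otimes\mathrm{Ber}(\tfrac13),\qquad\mu^3=\delta_0\otimes\mathrm{Ber}(\tfrac23).$$
With $s=y_2-t/2$, the denoisers are $(\mp1,\frac{e^s}{2+e^s})$ and $(0,\frac{2e^s}{1+2e^s})$. They are affinely independent everywhere. The linear system of AND is therefore always solvable, and the three estimates stay equal. Yet at every point,

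$$\frac{Z^3}{\sqrt{Z^1Z^2}}=e^{t/2}\,\frac{1+2e^s}{2+e^s}\ge\frac{e^{t/2}}2,$$

so no tie exists once $t>2\log2$. In particular, the uniformity assumed in Proposition 3 cannot be dropped.

## 5 Related work

**Density tracking and composition.** The estimator (2) is due to Skreta et al. (2025) and, in a related form, Karczewski et al. (2025a). He et al. (2026) generalize it through ratios of path measures, again for processes with a common diffusion coefficient. Garipov et al. (2023) and Alesiani et al. (2026) build guidance rules for composed target distributions.

Besides AND, the closest work on control is the density guidance of Karczewski et al. (2025b). They prescribe the log-density of a single model. Their stochastic version projects the noise and compensates with second derivatives of the log-density. Proposition 1 identifies a term of the same kind as missing from AND. We know of no earlier classification of enforceable constraints, and no earlier finite-step guarantee for the true densities under equal-density sampling.

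**Borrowed ideas.** The link between convexity and invariance under heat flow is classical (Weinberger, 1975; Chueh et al., 1977). The persistence of two-model ties is closely related to that of zero crossings in scale space (Yuille & Poggio, 1986).

Reducing a target set to a half-space at a nearest point follows Blackwell (1956). Control by a choice of sign appears in balancing games (Spencer, 1977; Kohn & Serfaty, 2006), and in randomized form in Alweiss et al. (2021).

The law (4) is the Barker proposal of Livingstone & Zanella (2022). Livingstone et al. (2024) use such laws to integrate SDEs, noting that they preserve squared jump sizes. That Itô's formula needs only the quadratic variation of a path is due to Föllmer (1981).

## 6 Conclusion

A constraint on density ratios can be maintained for all bounded data exactly when its forbidden regions are convex. Whenever it can be maintained by any means, one superposed trajectory does so using only scores.

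**Limitations.** The classification is a worst case over data, and particular models may allow more. The step count $\tilde O((R^2T/\varepsilon)^2)$ is large at small final noise. The guarantee for true densities needs accurate denoisers along the controlled path, which may be atypical for every model. We do not identify the output law, and we report no experiments.

**Future work.** We have not characterized the constraints that can be kept along a whole trajectory from one prescribed $w$. Containing a maintainable constraint through $w$ is sufficient, and the condition of Theorem 1(a) is necessary.

# Appendix

## A Geometry of constraints

### A.1 Proof of Theorem 1

**Part (a), sufficiency.** If the connected set $z(T,\mathbb R^d)$ misses $K$, it lies in a single forbidden region $U$. For $Y\sim\mathcal N(0,TI)$, Fubini's theorem gives $\mathbb EZ^i_T(Y)=1$. Hence $w=\mathbb E\,z(T,Y)\in\operatorname{conv}U$.

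**Part (a), necessity.** Let $w\in\operatorname{conv}U$. This set is open, so $w$ is interior to the convex hull of finitely many points of $U$. Since $U$ is open and connected, some polygonal path $\Gamma\subset U$, with successive vertices $p^1,\dots,p^n$, has all these points among its vertices. Being interior to the hull of the vertices, $w$ equals $\sum_j\lambda_jp^j$ with every $\lambda_j>0$.

Define probability measures on the line by $\mu^i=\sum_j(\lambda_jp^j_i/w_i)\,\delta_j$. With $x=y/T$,

$$z(T,y)\ \propto\ \sum_{j=1}^n\lambda_j\,e^{-T(j-x)^2/2}\,p^j.$$

Let $j$ and $j+1$ be the two atoms nearest to $x$. Their two terms add up to a positive multiple of a point of $\Gamma$. Every other atom $l$ satisfies $(l-x)^2\ge1+\min_{j'}(j'-x)^2$. The remaining terms therefore change each coordinate by a factor $1+O(e^{-T/2})$, uniformly in $x$. It follows that

$$\inf_y\rho(z(T,y))\ge\min_\Gamma\rho-O(e^{-T/2}),$$

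and $\min_\Gamma\rho>0$ by compactness.

**Part (b).** If a forbidden region $U$ is not convex, some segment with endpoints in $U$ meets $K$, at a point $w\in\operatorname{conv}U$. By the quantitative statement in (a), $K$ is neither attainable from $w$ nor maintainable.

Suppose all forbidden regions are convex. Then (a) gives attainability from every $w\in K$. For maintainability, linearly interpolate the iterates of Theorem 2, whose proof does not use the present theorem. Within step $k$, each $\log Z^i$ changes by at most $R|\Delta y_k|+R^2h/2$. Since $|\zeta_k|=|\xi_k|$, the maximum of this quantity over $k$ tends to zero in probability as $N\to\infty$. Paths with arbitrarily small violation therefore exist. ∎

### A.2 Proof of Lemma 1

Let $p\in K$ be nearest to $z$. Separating $p$ from the open convex cone $U$ gives a vector $c$ with $\langle c,\cdot\rangle>0$ on $U$ and $\langle c,p\rangle\le0$. Let $a$ and $b$ be the positive and negative parts of $c$. Both are nonzero, because $z$ and $p$ have positive coordinates. Put $f=\log(\langle a,\cdot\rangle/\langle b,\cdot\rangle)$, which is positive on $U$.

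Given $z'\in U$, multiply its coordinates in the support of $a$ by $e^{-s}$, for $0\le s\le f(z')$. This path has $d_H$-length $f(z')$ and ends outside $U$, so it meets $K$. Thus $\rho(z')\le f(z')$.

Conversely, $f$ is 1-Lipschitz for $d_H$ and $f(p)\le0$. Hence $f(z)\le d_H(z,p)=\rho(z)$. ∎

## B The error of one step

Let $\nu$ be a probability measure on $B_R$ with mean $m$ and covariance $\Sigma$, and let $v\in B_R$. For $\Delta=hv+\sqrt h\,\zeta$, define the remainder $r$ by

$$\log\int e^{\langle u,\Delta\rangle-h|u|^2/2}\,\nu(du)=\langle m,\Delta\rangle-\tfrac h2|m|^2+r.\tag{5}$$

> **Lemma 2** [One-step remainder]. Let $\eta\le1/16$. In both cases below, $\mathbb Ee^{|r|/(32\eta^2)}\le C$.
>
> (i) If $\zeta=(I-nn^\top)\xi$ with $|n|\in\{0,1\}$, then $|\mathbb Er+\frac h2n^\top\Sigma n|\le C\eta^4$.
>
> (ii) If $\zeta$ has density (4) with parameter $\theta$, then $|\mathbb Er|\le C(\eta^4+|\theta|\eta^3)$ and $|\mathbb E\zeta|\le|\theta|$.

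*Proof.* Write $\nu[\cdot]$ for integration over $u$, and put
$$X=\sqrt h(u-m),\quad V=\sqrt h(v-m),\quad G=\langle X,\zeta\rangle,\quad B=\langle X,V\rangle-\tfrac12|X|^2.$$
Then $e^r=\nu[e^{G+B}]$. Moreover $\nu[X]=0$, $|X|\le2\eta$, $|V|\le2\eta$ and $|B|\le6\eta^2$.

Jensen's inequality gives $r\ge\nu[G+B]=-\frac12\nu[|X|^2]\ge-2\eta^2$. The inequality $e^x\le x+e^{x^2}$ gives $e^r\le\nu[e^{(G+B)^2}]$. With $\lambda=1/(32\eta^2)\ge8$, a second use of Jensen's inequality yields

$$e^{\lambda r}\le\nu\big[e^{2\lambda G^2+2\lambda B^2}\big].$$

In case (i), $G$ is a centered Gaussian with variance at most $4\eta^2$, so $\mathbb Ee^{2\lambda G^2}\le\sqrt2$. The same bound holds in case (ii), because $G^2$ is even in $\zeta$. This proves the exponential moment bound. Since $|e^r-1-r|\le r^2e^{|r|}/2$, it also gives

$$|\mathbb Er-(\mathbb Ee^r-1)|\le C\eta^4.$$

In case (i), Gaussian integration gives
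$$\mathbb Ee^r=\nu\big[e^{\langle X,V\rangle-\langle X,n\rangle^2/2}\big]=1-\tfrac h2n^\top\Sigma n+O(\eta^4).$$

In case (ii), write $\mathbb E_\varphi$ for expectation with standard Gaussian $\zeta$. Then
$$\mathbb Ee^r=\mathbb E_\varphi e^r-\mathbb E_\varphi\big[e^r\tanh\langle\theta,\zeta\rangle\big].$$
The first term is $1+O(\eta^4)$, by case (i) with $n=0$. Only the odd part of $e^r$ contributes to the second. This odd part is $\nu[e^B\sinh G]=\nu[e^B\sinh G-G]$, and its $L^2(\varphi)$ norm is at most $C\eta^3$ by Minkowski's inequality.

Since $\|\tanh\langle\theta,\cdot\rangle\|_{L^2(\varphi)}\le|\theta|$, Cauchy–Schwarz gives the bound on $\mathbb Er$. Applied to linear functions of $\zeta$, it gives $|\mathbb E\zeta|\le|\theta|$. ∎

Let $\mathbb E_k$ denote conditioning on the past before step $k$. We use the martingale Bernstein inequality (Wainwright, 2019, Thm. 2.19) in the following form. Suppose $r_k$ is determined by the end of step $k$ and $\mathbb E_ke^{|r_k|/s}\le C$. Then, for a fixed interval $J$ of at most $N$ indices, with probability at least $1-2e^{-x}$,

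$$\Big|\sum_{k\in J}(r_k-\mathbb E_kr_k)\Big|\le Cs\big(\sqrt{Nx}+x\big).\tag{6}$$

Let $r^i_k$ be the remainder (5) for the posterior of model $i$ at step $k$. The left side of (5) is then $\log(z^i_{k+1}/z^i_k)$. With exact denoisers, it follows that

$$\log(z^i_l/\hat z^i_l)=\sum_{k<l}r^i_k.\tag{7}$$

**Proof of Proposition 1.** By (7), $\log(z_N^1/z_N^2)=\sum_k(r^1_k-r^2_k)$. Apply Lemma 2(i) and (6). The total error is at most $C(N\eta^4+\eta^2\sqrt{NL})\le C\varepsilon$. ∎

## C Guarantees for Algorithm 1

### C.1 Proof of Theorem 2

When $\hat z_k\notin K$, let $r^a_k$ be the remainder (5) for the measure with mass $a_i\hat z^i_k/\langle a,\hat z_k\rangle$ at the $i$-th learned denoiser. Define $r^b_k$ in the same way. When $\hat z_k\in K$, set both to zero. Put $g_k=\langle\theta_k,\zeta_k\rangle/\beta$.

Suppose $\hat z_k$ and $\hat z_{k+1}$ lie in the same forbidden region. Then Lemma 1, (2) and (5) give

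$$\begin{aligned}\rho(\hat z_{k+1})-\rho(\hat z_k)&\le\log\frac{\langle a,\hat z_{k+1}\rangle}{\langle a,\hat z_k\rangle}-\log\frac{\langle b,\hat z_{k+1}\rangle}{\langle b,\hat z_k\rangle}\\&=\langle m^a-m^b,\Delta y_k-hv_k\rangle+r^a_k-r^b_k\\&=g_k+r^a_k-r^b_k.\end{aligned}\tag{8}$$

The following three bounds hold for all indices and intervals $J$ with probability at least $1-\gamma/2$, by a union bound over $O(MN^2)$ events.

1. **Control.** The identity $e^{2x}(1-\tanh x)=1+\tanh x$ and (4) give $\mathbb E_ke^{2\beta g_k}=1$. By Markov's inequality, $\sum_Jg_k\le CL/\beta=C\varepsilon$.

2. **Remainders.** We have $|\theta_k|\le2\beta\eta$. Lemma 2(ii) and (6) bound each of $|\sum_Jr^a_k|$, $|\sum_Jr^b_k|$ and $|\sum_Jr^i_k|$ by $C(N\beta\eta^4+\eta^2\sqrt{NL})=2C\varepsilon$.

3. **Single steps.** The density (4) is at most $2\varphi$. Gaussian tail bounds in (2) give $d_H(\hat z_k,\hat z_{k+1})\le C(\eta^2+\eta\sqrt L)\le C\varepsilon$.

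**Part (a).** Suppose $\hat z_l$ lies in a forbidden region $U$. Take the least $j$ such that $\hat z_j,\dots,\hat z_l\in U$. Then $j\ge1$, because $\hat z_0\in K$.

The segment from $\hat z_j$ to $\hat z_{j-1}$ in logarithmic coordinates leaves $U$, so it meets $K$. Bound 3 therefore gives $\rho(\hat z_j)\le C\varepsilon$. Summing (8) over $j\le k<l$ and using bounds 1 and 2 gives $\rho(\hat z_l)\le C\varepsilon$.

**Part (b).** Denote the learned denoisers by $\tilde m^i_k$, and put $\omega=\varepsilon^2/(LRT)$. The right side of (7) is controlled by bound 2, and it now acquires the additional term

$$\sum_{k<l}\big\langle m^i_k-\tilde m^i_k,\ \Delta y_k-\tfrac h2(m^i_k+\tilde m^i_k)\big\rangle.$$

Since $|\mathbb E_k\zeta_k|\le2\beta\eta$, the conditional means sum to at most $4\beta RT\omega=4\varepsilon$ in absolute value. By (6) with $s=\omega\sqrt h$, the fluctuations are at most $C\omega\sqrt{TL}\le C\varepsilon$ for all $i$ and $l$, with probability at least $1-\gamma/2$. The last assertion follows because $\rho$ is 1-Lipschitz for $d_H$. ∎

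### C.2 Proof of Proposition 2

Let $v^0_k$ be the base drift and put $V=\sqrt h(v_k-v^0_k)$, so that $|V|\le2\eta$. The divergence of step $k$ equals

$$\mathbb E_k\Big[\log\big(1-\tanh\langle\theta_k,\zeta_k\rangle\big)+\langle V,\zeta_k\rangle+\tfrac12|V|^2\Big].$$

Using $\log(1-x)\le-x$, (4) and Lemma 2(ii), this is at most $|\theta_k|^2+|V||\theta_k|+\frac12|V|^2\le10\beta^2\eta^2$. The chain rule gives the upper bound $10\beta^2S$.

For the lower bound, note that under $\mathbb P$ the log-ratio $2Ry_k$ is a Gaussian random walk with step variance $4\eta^2$. There are at least $S/(2\epsilon'^2)-1$ disjoint blocks of $\lceil\epsilon'^2/\eta^2\rceil$ steps, and each block increment has standard deviation at least $2\epsilon'$.

On the event $A=\{\max_k\rho(z_k)\le\epsilon'\}$, every block increment has absolute value at most $2\epsilon'$. These events are independent, and each has probability below $0.69<e^{-1/3}$. The data-processing inequality gives
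$$D_{\rm KL}(\mathbb Q'\|\mathbb P)\ge\tfrac12\log\frac1{\mathbb P(A)}-\log2\ge\frac{S}{12\epsilon'^2}-1.\qquad∎$$

## D Proofs for Section 3.4

### D.1 Proof of Theorem 3

**Two trajectories.** Run Algorithm 1 with the trivial constraint $P$, obtaining an endpoint $y'$ and an estimate $\hat z'$. If $\hat z'\in K$, output $y'$, which suffices by Theorem 2(b).

Otherwise $\hat z'$ lies in a forbidden region $U$. Separate $w$ from the open convex cone $\operatorname{conv}U$. This gives a constraint $H=\{z\in P:\langle c,z\rangle\le0\}$ that contains $w$ and misses $U$. Its complement is convex, so we may run Algorithm 1 with $H$, obtaining $y''$.

Put $y(s)=(1-s)y'+sy''$. By Theorem 2, with probability at least $1-2\gamma$, the curve $z(T,y(s))$, $0\le s\le1$, starts within $C\varepsilon$ of $U$ and ends within $C\varepsilon$ of $H$. Extended by two logarithmic segments of length at most $C\varepsilon$, it leaves $U$ and so meets $K$. Hence

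$$\min_{0\le s\le1}\rho\big(z(T,y(s))\big)\le C\varepsilon.\tag{9}$$

**Searching the segment.** The function $\phi_i(s)=\log Z^i_T(y(s))$ is convex, and $\phi_i'(s)=\langle m_T^i(y(s)),y''-y'\rangle$ costs one evaluation. Starting from $\hat z'$, estimate the density vector at the nodes $s=j/N$ by left Riemann sums. Output the node with the smallest estimated $\rho$.

It remains to bound $\phi_i'$ independently of $d$. For $|u|\le2R$, each step of either run satisfies

$$\mathbb E_ke^{\langle u,\Delta y_k\rangle}=e^{h\langle u,v_k\rangle}\Big(e^{h|u|^2/2}-\mathbb E_\varphi\big[\sinh(\sqrt h\langle u,\zeta\rangle)\tanh\langle\theta_k,\zeta\rangle\big]\Big)\le e^{C\beta\eta^2}.$$

Iterating gives $\mathbb Ee^{\langle u,y(s)\rangle}\le e^{C\beta S}$ for $|u|\le R$ and $s\in\{-1,0,1,2\}$, where we set $y''=0$ if the second run is not made. Integrating over $\mu^i$ gives $\mathbb Ee^{\pm\phi_i(s)}\le e^{C\beta S}$, with Jensen's inequality used for the minus sign.

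Now $\beta S=\sqrt{NL}\ge L$. So with probability at least $1-\gamma$, all these values satisfy $|\phi_i(s)|\le C\sqrt{NL}$. Convexity then gives $|\phi_i'|\le C\sqrt{NL}$ on $[0,1]$.

Because $\phi_i'$ is monotone, every Riemann sum has error at most $C\sqrt{L/N}\le C\varepsilon$. The change of $\phi_i$ between adjacent nodes obeys the same bound. Together with (9), this proves the theorem. ∎

### D.2 Proof of Proposition 3

Constants in this proof may depend on $M$, $\lambda$ and $S$. Put $u_k=x_k/\eta$. By (2), $\Delta u_k=A_k\zeta_k+O(\eta)$, where $A_k$ has rows $(m^i_k-\frac1M\sum_jm^j_k)/R$. By (4), $\mathbb E_ke^{|\Delta u_k|}$ is bounded by a constant.

If $u_k\ne0$, then $A_k^\top u_k/|u_k|=\sqrt M\,\theta_k$ and $\lambda/\sqrt M\le|\theta_k|\le1$. Therefore
$$\mathbb E_k\langle\theta_k,\zeta_k\rangle=-\mathbb E_\varphi\big[\langle\theta_k,\zeta\rangle\tanh\langle\theta_k,\zeta\rangle\big]\le-c$$
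for a constant $c>0$. We also have the elementary inequality
$$|u+\Delta u|\le|u|+\frac{\langle u,\Delta u\rangle}{|u|}+\frac{|\Delta u|^2}{2|u|}.$$
Together these give $\mathbb E_k|u_{k+1}|\le|u_k|-c/2$ once $|u_k|$ and $N$ exceed suitable constants.

A second-order expansion of the exponential now shows that, for a small constant $s>0$ and every value of $u_k$,
$$\mathbb E_ke^{s|u_{k+1}|}\le e^{s|u_k|}+C'.$$
Thus $\mathbb Ee^{s|u_k|}\le1+C'N$. A union bound gives $\max_k|x_k|\le C'\eta L$ with probability at least $1-\gamma/2$.

Finally, (6), (7) and Lemma 2(ii) bound all estimation errors by
$$C\big(N\eta^3+\eta^2\sqrt{NL}\big)\le C'L/\sqrt N,$$
with probability at least $1-\gamma/2$. ∎
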